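# A Sharp Tradeoff Between Message Passing and Utility for Joint Congestion and Power Control in Evenly Spaced Planar Networks With Reciprocal Gains

Claude

*Autonomous unpublished manuscript*

*Abstract*—**How much utility is lost in joint congestion control and power control if each transmitter hears only its $V$ strongest neighbors? Chiang proposed this simplification of his optimal algorithm and left the tradeoff open. We determine its order for weighted logarithmic utilities and the high-SIR rate model, in evenly spaced planar networks with reciprocal gains and path loss exponent $\alpha>2$. The worst-case loss per unit weight at a high-SIR equilibrium has order $V^{-(\alpha-2)^2/(2\alpha-2)}$ for $\alpha<4$, $V^{-2/3}\log^{1/3}V$ for $\alpha=4$, and $V^{-(\alpha-2)/3}$ for $\alpha>4$. This is polynomially larger than the total gain being ignored, which is $O(V^{1-\alpha/2})$. The upper bound is uniform in network size, routing, weights, noise, and power range. The lower bound holds on a square grid, for any sufficiently large fixed direct gain. With unequal noise levels, it extends to every protocol that is insensitive to the relative scale of weights in groups that exchange no messages. Examples show that neither even spacing nor reciprocity can be dropped.**

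*Index Terms*—**Congestion control, cross-layer design, lower bounds, message passing, power control, random walks, utility maximization.**

## I. Introduction

We study the communication needed to coordinate the transport and physical layers of a wireless multihop network. In the jointly optimal congestion control and power control (JOCP) algorithm of Chiang [1], each link floods a message derived from its congestion price. Each transmitter weights these messages by channel gains and adjusts its power. Since distant messages receive small weights, Section VII-B of [1] proposes keeping only the $V$ with the largest gains. It leaves open how utility and energy efficiency depend on this reduction.

There is a natural guess. In an evenly spaced planar network the discarded gains sum to $O(V^{1-\alpha/2})$. One might expect a loss of that order, or even of its square, since a smooth objective is flat at an interior optimum. For the exponent $\alpha=4$ simulated in [1], these guesses are $V^{-1}$ and $V^{-2}$. The correct worst-case order is $V^{-2/3}\log^{1/3}V$. Local message passing can spread the price of one congested link over many low-power links, and together these are much more exposed to distant interference than the congested link itself.

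Sections II and III give the background and the model. Section IV interprets equilibrium prices as visit counts of a random walk. Section V proves the upper bound, and Section VI matches it on a grid. Section VII treats other protocols, energy efficiency, and the two structural assumptions. All results concern equilibria. We make no claim that the simplified dynamics always converge.

## II. Background and Related Work

The closest analytic result is Proposition 3 of [1]. It states a condition on the iterates under which the simplified algorithm remains optimal, but does not bound the loss otherwise. Huang, Berry, and Honig [2] simulate interference pricing with limited price exchange. Xi and Yeh [3] report simulations in which two neighbors perform almost as well as full exchange. We know of no earlier bound on the equilibrium loss that vanishes with $V$ uniformly in network size and power range.

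Flooding can also be avoided by summing all the messages over the air, as in the adjoint network of [4]. Such schemes retain the distant messages, and our lower bounds do not apply to them. Worst-case comparisons are known for other restrictions on power control, including binary powers [5] and powers determined by link length [6].

We borrow several techniques. The weighted estimate in Lemma 1 follows Agmon's method [7]. Passing from weighted $\ell_2$ bounds to $\ell_1$ bounds is familiar for Schrödinger semigroups; see [8]. Averaging a walk with its time reversal is an idea of Lyons and Zheng [9]. The uniqueness argument in Lemma 2 is in the spirit of [2], [10], and Lemma 4 uses the Dirichlet principle for electrical networks [11].

## III. Problem Formulation

There are $M\ge2$ links, located at points of the plane with mutual distances $d_{jl}$. The network is *evenly spaced*: the distance from each link to its nearest neighbor lies in $[1,b]$. As in the simulations of [1], cross gains are reciprocal:
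$$G_{jl}=G_{lj}=d_{jl}^{-\alpha},\qquad \alpha>2 .$$
The direct gain, including spreading gain, is $K$. We set $G_{ll}=0$ to shorten sums. With noises $n_l>0$ and powers $P_l\in[P_{\min},1]$, where $0<P_{\min}<1$, let
$$I_l=n_l+\sum_kG_{lk}P_k,\qquad c_l=\log(KP_l/I_l).$$

Flow $s$ has route $L(s)$, rate $x_s$, and weight $w_s>0$. Every link carries a flow. The joint problem is
$$\text{maximize } U(\mathbf x)=\sum_sw_s\log x_s\quad\text{subject to}\quad \sum_{s:l\in L(s)}x_s\le c_l(\mathbf P)\quad\forall l. \tag{1}$$
Let $U^*$ be its value. The *loss* of a feasible point is $(U^*-U(\mathbf x))/\sum_sw_s$. This is the logarithm of the factor lost in the weighted geometric mean of the rates.

Link $l$ *hears* the set $J_l$ of the $\min\{V,M-1\}$ other links with largest $G_{jl}$, with ties broken arbitrarily. Link $j$ has congestion price $\lambda_j$ and sends the message $\lambda_j/I_j$. The simplified update of [1] is
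$$P_l\leftarrow\Big[P_l+\kappa\Big(\frac{\lambda_l}{P_l}-\sum_{j\in J_l}G_{jl}\frac{\lambda_j}{I_j}\Big)\Big]_{P_{\min}}^{1}. \tag{2}$$
Define
$$q_{jl}=G_{jl}P_l/I_j,\qquad \mu_l=\lambda_l-\sum_{j\in J_l}\lambda_jq_{jl}.$$
An *equilibrium* is a feasible point with prices $\boldsymbol\lambda\succeq0$ satisfying the following conditions.

1) $x_s=w_s/\sum_{l\in L(s)}\lambda_l$, and $\lambda_l=0$ on links with spare capacity.
2) If $\mu_l>0$ then $P_l=1$, and if $\mu_l<0$ then $P_l=P_{\min}$.

These are the stationarity conditions of TCP Vegas and of (2). An equilibrium is *high-SIR* if $c_l\ge1$ for all $l$.

Constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $\alpha,K,b$.

## IV. Tradeoff Law and Pricing Interpretation

Put $\delta=V^{1-\alpha/2}$, and for $R\ge1$ let
$$\psi(R)=\begin{cases}R^{2-\alpha},&\alpha<4,\\ R^{-2}\log(2R),&\alpha=4,\\ R^{-2},&\alpha>4.\end{cases}$$
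For $V\ge2$, the tradeoff is governed by
$$\varepsilon(V)=\inf_{R\ge1}\{\psi(R)+\delta R\}\asymp\begin{cases}V^{-(\alpha-2)^2/(2\alpha-2)},&\alpha<4,\\ V^{-2/3}\log^{1/3}V,&\alpha=4,\\ V^{-(\alpha-2)/3},&\alpha>4.\end{cases} \tag{3}$$

Here is the intuition. A unit of price starts at a full-power link. From link $j$, it moves to an interferer $l$ with probability $q_{jl}$. If $l$ does not hear $j$, the unit *leaks*: someone causes interference without being charged. Price can spread over $R^2$ links of power $1/R$ at a rate of about $\psi(R)$. Once there, it can leak at rate $\delta R$. The worst case balances these rates.

We record some elementary facts. A disk of radius $\rho\ge1$ contains at most $9\rho^2$ links. Summing over dyadic annuli gives
$$\sum_{k:d_{jk}\ge\rho}G_{jk}\lesssim\rho^{2-\alpha},\qquad \sum_kG_{jk}\min\{1,d_{jk}^2/R^2\}\lesssim\psi(R). \tag{4}$$
Call two links *close* if their distance is at most $\sqrt V/3$. Close links hear each other, by the same packing bound. Hence
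$$F_j:=\sum_{l:\,j\notin J_l}G_{jl}P_l\lesssim\delta. \tag{5}$$

At any feasible point, $\sigma_l=P_l/I_l$ satisfies
$$1/K\le\sigma_l\le a:=Kb^{2\alpha}. \tag{6}$$
The first inequality says $c_l\ge0$. For the second, a nearest neighbor $k$ of $l$ has $KP_k\ge I_k\ge b^{-\alpha}P_l$, while $I_l\ge b^{-\alpha}P_k$.

Finally, with $\pi_l=P_lI_l$, reciprocity gives
$$\pi_jq_{jl}=G_{jl}P_jP_l=\pi_lq_{lj}. \tag{7}$$

## V. Performance Evaluation: Upper Bound

*Theorem 1:* In the model of Section III, every equilibrium satisfies
$$U^*-U(\mathbf x)\lesssim\varepsilon(V)\sum_l\lambda_l .$$
In particular, every high-SIR equilibrium has loss $O(\varepsilon(V))$.

*Proof:* Let $(\mathbf x^*,\mathbf P^*)$ be any feasible point, and put $D_l=c_l(\mathbf P^*)-c_l(\mathbf P)$. Condition 1 and $\log z\le z-1$ give
$$U(\mathbf x^*)-U(\mathbf x)\le\sum_l\lambda_lD_l,\qquad \sum_sw_s=\sum_l\lambda_lc_l .$$
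Both claims therefore follow from $\sum\lambda_lD_l\lesssim\varepsilon(V)\sum\lambda_l$.

*Step 1: Decomposing the prices.* Let $\theta_l=\lambda_l/(\lambda_l-\mu_l)$ if $\mu_l<0$, and $\theta_l=1$ otherwise. With $T_{jl}=q_{jl}\theta_l\mathbf 1[j\in J_l]$, we have
$$\lambda_l=\mu_l^++\sum_j\lambda_jT_{jl}.$$
The row sums of $T$ are below one, because the noise is positive. Thus $\boldsymbol\lambda$ is a nonnegative combination of the rows of $\sum_{t\ge0}T^t$ indexed by links $o$ with $\mu_o>0$. Fix such a link. It has $P_o=1$.

Define an excursion $X_0=o,X_1,\dots,X_\tau$. At link $j$, choose link $l$ with probability $q_{jl}$, or choose the noise symbol $\emptyset$ with probability $q_{j\emptyset}=n_j/I_j$. Then apply the first rule that fits.

- If the choice is $\emptyset$, stop.
- If $j\notin J_l$, stop and declare a *leak at $j$*.
- If $l=o$, stop.
- Otherwise move to $l$ with probability $\theta_l$, and stop with the remaining probability.

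Let $N_j$ be the expected number of visits to $j$, and let $\Lambda=\sum_jN_j\ge1$. By the Markov property at returns to $o$, row $o$ of $\sum_tT^t$ is a multiple of $(N_j)$. So, with $S=\sum_{t\le\tau}D_{X_t}$, it suffices to prove
$$\mathbb E S=\sum_jN_jD_j\lesssim\varepsilon(V)\Lambda. \tag{8}$$

The probability of a leak at $j$ is $\phi_j=N_jf_j$, where $f_j=F_j/I_j$. Put $\Phi=\sum_j\phi_j$ and $H_j=N_j/(a\pi_j)$.

*Step 2: Bounding the loss by leaks.* Let $u_l=\log(P_l^*/P_l)$ and $u_\emptyset=0$. The choice probabilities under $\mathbf P^*$ are
$$q^*_{jl}=q_{jl}e^{D_j+u_l-u_j}. \tag{9}$$
Let $Y$ be the last choice of the excursion. If there is no leak, then $Y$ is $\emptyset$, or $o$, or a link at power $P_{\min}$. Since $u_o\le0$, in each case $u_Y\ge u_o$.

Replacing $q$ by $q^*$, with the same stopping rules, multiplies the probability of a complete excursion by $e^{S+u_Y-u_o}$. Hence $\mathbb E[e^S;\text{no leak}]\le1$. Using $S\le e^S-1$, we get
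$$\mathbb E[S;\text{no leak}]\le\Phi. \tag{10}$$

Next assign to a choice $l$ made at $j$ the increment $\Delta=u_l-u_j$, except that a leak has $\Delta=0$. By Jensen's inequality, (9), and (6), the mean increment at $j$ is at most
$$\log(e^{-D_j}+f_j)\le-D_j+aKf_j .$$
The increments sum to $u_{X_\tau}-u_o$ if there is a leak, and to a nonnegative number otherwise. Therefore
$$\mathbb E[u_{X_\tau}-u_o;\text{leak}]\le-\mathbb ES+aK\Phi. \tag{11}$$

Now reverse time. Let $\omega$ be a path from $o$ to $j$ that does not return to $o$, and let $\bar\omega$ be its reversal. Write $q(\omega)$ for the product of transition probabilities along it. By (7) and (9),
$$q(\omega)\,e^{S(\omega)+u_o-u_j}=\frac{\pi_je^{D_o}}{\pi_o}\,q^*(\bar\omega)\le a\pi_j\,q^*(\bar\omega).$$
Here we used $e^{D_o}/\pi_o=\sigma_o^*/P_o^2\le a$. The reversed paths end at their first visit to $o$, so their probabilities sum to at most one. Taking $\mathbf P^*=\mathbf P$ shows that $H_j\le1$. In general we obtain
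$$\mathbb E[e^{S+u_o-u_j};\text{leak at }j]\le a\pi_jf_j .$$
Apply Jensen's inequality conditionally on a leak at $j$, and sum over the $j$ with $\phi_j>0$:
$$\mathbb E[S+u_o-u_{X_\tau};\text{leak}]\le\sum_j\phi_j\log(1/H_j). \tag{12}$$
Adding (10)–(12) cancels the power ratios and leaves
$$2\,\mathbb ES\le(1+aK)\Phi+\sum_j\phi_j\log(1/H_j). \tag{13}$$

*Step 3: Summing the leaks.* Let $\gamma=1/2-1/\alpha$ and $\eta_k=4^{-k/\gamma}$. The right side of (13) is at most a constant times $\sum_{k\ge0}\sum_{j:H_j\le\eta_k}\phi_j$. Apply Lemma 1 below to the $k$th term, with radius $2^kR$. This gives
$$\mathbb ES\lesssim\Lambda\sum_{k\ge0}\big(\psi(2^kR)+2^{-k}\delta R\big)\lesssim\Lambda\big(\psi(R)+\delta R\big).$$
Minimizing over $R$ proves (8). ■

*Lemma 1:* For all $R\ge1$ and $0<\eta\le1$,
$$\sum_{j:H_j\le\eta}\phi_j\lesssim\big(\psi(R)+\delta R\eta^{\gamma}\big)\Lambda .$$

*Proof:* Let $\beta=2C_1\psi(R)$, where the constant $C_1$ is specified below. If $\beta\ge1$, the claim is trivial. Otherwise, mark each move independently with probability $\beta$. A mark occurs with probability at most $\beta\Lambda$. Let $\tilde N_j\le N_j$ be the expected number of visits to $j$ before the first marked move, and put $g_j=\tilde N_j/I_j$. By (5),
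$$\sum_{H_j\le\eta}\phi_j\lesssim\beta\Lambda+\delta\sum_{H_j\le\eta}g_j. \tag{14}$$
The definitions and (6) give
$$g_j^2\le a^2N_jH_j,\qquad \frac{g_k}{\sigma_k}\le(1-\beta)\sum_jG_{jk}g_j\quad(k\ne o). \tag{15}$$
In particular, $\|g\|_2\le a\sqrt\Lambda$.

For every real vector $y$, the inequality $2y_jy_k\le y_j^2P_k/P_j+y_k^2P_j/P_k$ yields
$$\sum_{j,k}G_{jk}y_jy_k\le\sum_ky_k^2/\sigma_k. \tag{16}$$
Set $\xi_j=d_{oj}/R$, $v_j=\xi_j^{\alpha/2}$, and $\bar v_j=(1+\xi_j)^{\alpha/2}$. Multiply the second inequality of (15) by $v_k^2g_k$ and sum over $k$, noting that $v_o=0$. Symmetrize in $j,k$, and apply (16) to the entrywise product $vg$. The result is
$$\frac\beta a\|vg\|_2^2\le\frac12\sum_{j,k}G_{jk}g_jg_k(v_j-v_k)^2. \tag{17}$$

Consider a pair with $\xi_j\le\xi_k$, and put $t=d_{jk}/R$. If $t\le1+\xi_j$, then $\bar v_k\lesssim\bar v_j$, and the mean value theorem gives
$$(v_j-v_k)^2\lesssim\bar v_j\bar v_k\min\{1,t^2\}.$$
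By (4), these pairs contribute $O(\psi(R)\|\bar vg\|_2^2)$ to (17).

If $t>1+\xi_j$, then $\xi_k\le2t$, so $(v_j-v_k)^2\lesssim\bar v_kt^{\alpha/2}$. By Cauchy–Schwarz in $k$ and (4), these pairs contribute $O(R^{1-\alpha}\|g\|_1\|\bar vg\|_2)$. Since $\sum_j\bar v_j^{-2}\lesssim R^2$, we have $\|g\|_1\lesssim R\|\bar vg\|_2$. Since $R^{2-\alpha}\lesssim\psi(R)$, this contribution is also $O(\psi(R)\|\bar vg\|_2^2)$.

As $\bar v_j\lesssim1+v_j$, there is a constant $C_1$, independent of $\beta$, such that
$$\beta\|vg\|_2^2\le C_1\psi(R)\big(\|vg\|_2^2+\|g\|_2^2\big).$$
Our choice of $\beta$ now gives $\|vg\|_2\le\|g\|_2\le a\sqrt\Lambda$.

Split the last sum in (14) at distance $\rho=R\eta^{-1/\alpha}$ from $o$. Apply Cauchy–Schwarz to both parts, using (15) inside the disk and the bound on $\|vg\|_2$ outside:
$$\sum_{H_j\le\eta}g_j\lesssim\big(\sqrt\eta\,\rho+R^{\alpha/2}\rho^{1-\alpha/2}\big)\sqrt\Lambda=2R\eta^\gamma\sqrt\Lambda .$$
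Since $\Lambda\ge1$, the lemma follows. ■

## VI. Performance Evaluation: Matching Lower Bound

A *one-hop instance* has exactly one flow on each link, and that flow uses no other link.

*Theorem 2:* For every $\alpha>2$ there is $K_0$ such that the following holds for all $K\ge K_0$ and all sufficiently large $V$. There is a one-hop instance on a square integer grid, with equal noises and $P_{\min}\asymp\delta$, that has exactly one high-SIR equilibrium. This equilibrium has loss $\gtrsim\varepsilon(V)$.

We choose the powers first and derive the traffic from them.

### A. Realizing a Power Vector

The next lemma does not need reciprocity or even spacing.

*Lemma 2:* Fix a network, arbitrary sets $J_l$, and a power vector $\mathbf P$ with all $c_l\ge1$ and $P_o=1$. Suppose every link can be reached from a full-power link by steps $j\to l$ with $j\in J_l$. Let $\boldsymbol\lambda^0$ solve
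$$\lambda_l^0=\begin{cases}0,&P_l=P_{\min},\\ \mathbf 1[l=o]+\sum_{j\in J_l}\lambda_j^0q_{jl},&P_l>P_{\min}.\end{cases}$$
Then there are one-hop instances, with positive weights arbitrarily close to $(\lambda_l^0c_l)$, whose unique high-SIR equilibrium has powers $\mathbf P$.

*Proof:* For $0\le\zeta<1$, consider the system $\lambda_l=e_l+\theta_l\sum_{j\in J_l}\lambda_jq_{jl}$. Here $e_o=1$, $e_l=\zeta$ at the other full-power links, and $e_l=0$ elsewhere. Also $\theta_l=\zeta$ at links of power $P_{\min}$, and $\theta_l=1$ elsewhere. The matrix of the system has row sums below one. So the solution is unique, is positive for $\zeta>0$, and tends to $\boldsymbol\lambda^0$ as $\zeta\to0$. Taking $w_l=\lambda_lc_l$ and $x_l=c_l$ gives an equilibrium.

For uniqueness, note that every equilibrium of a one-hop instance has $x_l=c_l$ and $\lambda_l=w_l/c_l$. Suppose two high-SIR equilibria have different powers. After possibly exchanging them, $t=\max_kP_k'/P_k>1$. Let $l$ attain this maximum. Then $P_l<1$ and $P_l'>P_{\min}$, so $\mu_l\le0\le\mu_l'$.

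Put $y_j=\log(tI_j/I_j')$, which is positive because the noise is positive. We have $c_j'\le c_j+y_j$, with equality for $j=l$. Thus $\lambda_l'<\lambda_l$. Since $c_j\ge1$, we also have
$$\frac{\lambda_j'q_{jl}'}{\lambda_jq_{jl}}=\frac{c_je^{y_j}}{c_j'}\ge\frac{c_je^{y_j}}{c_j+y_j}\ge1 .$$
Hence $\mu_l'<\mu_l$, a contradiction. ■

To use the lemma, let $\mathbf P'$ be a competing power vector with all $c_l'\ge1$. As $\zeta\to0$, its utility advantage per unit weight tends to
$$\frac{\sum_l\lambda_l^0c_l\log(c_l'/c_l)}{\sum_l\lambda_l^0c_l}. \tag{18}$$
Suppose that $P_l'=P_l$, $I_l'\le I_l$, and $c_l'\lesssim1$ on the support of $\boldsymbol\lambda^0$. Two applications of $\log z\ge1-1/z$ show that (18) is at least a constant times
$$\frac{\sum_l(\lambda_l^0/I_l)(I_l-I_l')}{\sum_l\lambda_l^0}. \tag{19}$$

### B. Spreading the Price

Let $r=\lceil2\sqrt V\rceil$. Let $R$ be the largest power of two with
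$$\delta R\le\kappa_1\psi(R),$$
where $\kappa_1>0$ is a small constant chosen in Lemma 4. Maximality gives $\delta R\asymp\psi(R)$, and hence $\delta R\gtrsim\varepsilon(V)$. As $V\to\infty$, we have $R\to\infty$ and $\delta R\to0$. If $\alpha\le4$, then also $R=o(\sqrt V)$.

Intervals below are sets of integers. A *block* is an $r\times r$ square in $\mathbb Z^2$. A link that lies in a block of links hears only links within distance $r$, since it lies in a subsquare of side $\lceil\sqrt{V+1}\,\rceil$.

*Lemma 3:* For large $V$ there are finite sets $Q\subseteq Z_0$ and $B$ in $\mathbb Z^2$, and a function $p^0:Z_0\to[1/R,1]$ equal to $1$ at the origin $o$, with the following properties. The implied constants depend only on $\alpha$.

a) $\sum p_l^0\lesssim R$, $\sum(p_l^0)^2\lesssim1$, and $|Q|\ge R^2/8$.

b) $B$ is a union of blocks, $|B|\asymp(R+r)^2$, and $\operatorname{dist}(B,Z_0)\ge3r$. Each point of $Z_0$ is within $O(r)$ of a block in $B$.

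c) Every function $f$ on $Z_0$ satisfies
$$\frac1{|Q|}\sum_{j\in Q}(f_j-f_o)^2\lesssim\frac{\mathcal E(f)}{\psi(R)},\qquad \mathcal E(f):=\sum_{\{j,k\}\subseteq Z_0\text{ close}}G_{jk}p_j^0p_k^0(f_j-f_k)^2 .$$

*Proof:* *Case $\alpha\le4$.* Let $Q_k=[0,2^k)^2$, $Q=Z_0=[0,R)^2$, and $B=[4r,5r)\times[0,r)$. With $\nu=(\alpha-2)/4$, set
$$p^0=2^{-k}(2^k/R)^\nu\quad\text{on }Q_k\setminus Q_{k-1},\qquad 1\le k\le\log_2R .$$
Property a) follows by summing geometric series. Since $R=o(r)$, property b) holds and all pairs in $Q$ are close.

For c), write $\operatorname{Var}_k$ for the variance of $f$ under the uniform measure on $Q_k$. On any square grid, the variance of a function is at most a constant times the sum of its squared edge differences. This follows by joining two points along a row and a column, applying Cauchy–Schwarz, and averaging.

For dyadic $t\le2^k$, divide $Q_k$ into $t\times t$ cells. Apply the preceding fact to the cell means, and add the variance within cells. This gives
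$$t^4\operatorname{Var}_k\lesssim\sum_{j,l\in Q_k,\ d_{jl}\le3t}(f_j-f_l)^2 .$$
Multiplying by $t^{-\alpha}$ and summing over $t$, we obtain
$$4^k\psi(2^k)\operatorname{Var}_k\lesssim\sum_{j,l\in Q_k}G_{jl}(f_j-f_l)^2 .$$
Now $p^0\ge2^{-k}(2^k/R)^\nu$ on $Q_k$, and $\psi(2^k)\gtrsim(R/2^k)^{3\nu}\psi(R)$. Therefore
$$\operatorname{Var}_k\lesssim(2^k/R)^\nu\,\mathcal E(f)/\psi(R).$$
The means of $f$ on $Q_{k-1}$ and $Q_k$ differ by at most $2\sqrt{\operatorname{Var}_k}$. Summing this geometric series from $Q_0=\{o\}$, and including the variance on $Q$, proves c).

*Case $\alpha>4$.* We use a comb. Let $\mathcal Y=\{y\in[0,R):y\bmod8r<r\}$, so that $|\mathcal Y|\ge R/8$. The teeth form $Q=[0,R)\times\mathcal Y$, and $Z_0$ is the union of $Q$ with the spine $\{0\}\times[0,R)$. Set $p^0=R^{-1/2}$ on the spine away from $o$, and $p^0=1/R$ off the spine. Put
$$B=[3r,R+4r)\times\bigcup_{k\ge0:\ 8kr<R}[8kr+4r,\,8kr+5r).$$
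Properties a) and b) are immediate.

For $(x,y)\in Q$, Cauchy–Schwarz gives
$$(f_{(x,y)}-f_o)^2\le2R\sum_{\text{spine edges}}(\nabla f)^2+2R\sum_{\text{edges of row }y}(\nabla f)^2 ,$$
where $\nabla f$ is the difference across an edge. In $\mathcal E$, spine edges have coefficient at least $1/R$ and row edges at least $1/R^2$. The average over $Q$ is therefore at most $18R^2\mathcal E(f)$. ■

*Lemma 4:* Consider a network in $\mathbb Z^2$ in which close links hear each other. Let $Z\supseteq Z_0$ be a set of its links. Suppose the following hold, with constants depending only on $\alpha$.

- $P\ge p^0$ on $Z_0$, $\sum_ZP_l\lesssim R$, and $\sum_ZP_l^2\lesssim1$.
- Each $l\in Z$ has $I_l\lesssim P_l$, and its noise plus interference from outside $Z$ is $O(\delta)$.

Let $\lambda_l=\mathbf 1[l=o]+\sum_{j\in J_l\cap Z}\lambda_jq_{jl}$ on $Z$. If $\kappa_1$ is small enough, then
$$\sum_{j\in Q}\lambda_j/I_j\gtrsim R\sum_{j\in Z}\lambda_j .$$

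*Proof:* Rescale $\boldsymbol\lambda$ so that $h_j=\lambda_j/\pi_j$ has $h_o=1$. By (7),
$$h_l=\sum_{j\in J_l\cap Z}q_{lj}h_j\qquad(l\ne o).$$
Thus $h_l$ is the probability that a killed walk from $l$ hits $o$. Let $\underline h$ be the corresponding probability when only steps between close links of $Z$ are allowed. Then $\underline h\le h\le1$.

The equations for $\underline h$ are the first-order conditions for minimizing, subject to $f_o=1$, the convex form
$$\sum_{\{j,k\}\subseteq Z\text{ close}}G_{jk}P_jP_k(f_j-f_k)^2+\sum_{j\in Z}P_j\hat I_jf_j^2 .$$
Here $\hat I_j$ is the part of $I_j$ not caused by close links in $Z$. By (4) and the hypotheses, $\hat I_j\lesssim\delta$. Comparison with $f\equiv1$ gives
$$\mathcal E(\underline h)\lesssim\delta R\le\kappa_1\psi(R).$$
By Lemma 3c), for small $\kappa_1$ the mean of $\underline h$ on $Q$ is at least $1/2$. Consequently
$$\sum_Q\lambda_j/I_j=\sum_Qh_jP_j\ge R/16,\qquad \sum_Z\lambda_j\le\sum_Z\pi_j\lesssim1. \qquad\blacksquare$$

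### C. Proof of Theorem 2

Let $\Gamma(z)=(1+|z|)^{-\alpha}$ on $\mathbb Z^2$. It is summable. Also $\Gamma*\Gamma\lesssim\Gamma$, since in any decomposition $z=z'+z''$ one summand has length at least $|z|/2$. Extend $p^0$ by zero, and define
$$p=\min\{1,p^0*\Gamma\},\qquad p^B=\min\{1,\mathbf 1_B*\Gamma\},\qquad P_{\min}=\sum_{|z|\ge r}\Gamma(z)\asymp\delta .$$
Take a square grid of side $O(R+r)$ that contains the $r$-neighborhood of $Z_0\cup B$. Give every link noise $\delta$, and put
$$P=\max\{p,p^B,P_{\min}\},\qquad P'=\max\{p,P_{\min}\}.$$
We have $\Gamma*p\lesssim p$ and $\Gamma*p^B\lesssim p^B$. So $I\lesssim P$ and $I'\lesssim P'$, with constants depending only on $\alpha$. For $K\ge K_0$, all rates under both vectors are therefore at least one. They are $O(1)$ by (6).

Let $Z=\{p>P_{\min}\}$ and $Z'=\{p^B>P_{\min}\}$. These sets lie at distance less than $r$ from $Z_0$ and $B$, respectively. They are thus more than $r$ apart, and no link of $Z'$ hears a link of $Z$. All other links have power $P_{\min}$. Moreover $P=P'=p$ on $Z$, and $Z\supseteq Z_0$ because $\delta R\to0$.

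Grid neighbors hear each other, so Lemma 2 applies. Its vector $\boldsymbol\lambda^0$ is supported on $Z$. The hypotheses of Lemma 4 follow from Lemma 3a), Young's convolution inequality, and (4).

Passing from $P$ to $P'$ lowers every link of $B$ from power $1$ to $P_{\min}$. By Lemma 3b), each $j\in Q$ has
$$I_j-I_j'\gtrsim r^2r^{-\alpha}\asymp\delta .$$
By (19) and Lemma 4, the loss for small $\zeta$ is $\gtrsim\delta R\gtrsim\varepsilon(V)$. ■

## VII. Some Practical Issues: Other Protocols, Energy Efficiency, Spacing, and Reciprocity

Throughout this section, $K\ge K_0(\alpha)$ and $V$ is sufficiently large. We enlarge $K_0$ as needed.

### A. Other Protocols

One might try to improve (2) by reweighting, relaying, or enlarging the messages. The next result limits all such attempts.

*Theorem 3:* There is an evenly spaced reciprocal network, with $b=1$ and two noise levels, that splits into groups $A$ and $B$ in which every link hears only its own group. It has two one-hop weight vectors, differing only by a common factor on $B$, such that every feasible power vector has loss $\gtrsim\varepsilon(V)$ for at least one of them.

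Call a protocol *scale-free* if its final powers do not change when all weights are multiplied by a constant in a group that shares no route or neighbor relation with the remaining links. The equilibrium conditions of (2) have this invariance. By Theorems 1 and 3, no scale-free protocol has a better worst-case order of loss than the high-SIR equilibria of (2), however much neighbors communicate. Protocols that signal absolute weights through interference are outside this class.

*Proof:* Take $B$, $p$, and $P_{\min}$ from Section VI. Let $A$ consist of the lattice points within $\ell_\infty$ distance $r$ of $Z_0$. Both groups are unions of blocks, and they are more than $r$ apart. So each hears only itself. Put $P^A=\max\{p,P_{\min}\}$ on $A$. The noise is $\delta$ on $A$ and $4g_0$ on $B$, where $g_0=\sum_{z\in\mathbb Z^2\setminus\{0\}}|z|^{-\alpha}$.

Call the powers on $B$ *loud* if at least half the links of every block in $B$ have power at least $1/2$. Loud powers cause interference at least $\kappa_2\delta$ at each link of $A$, for some $\kappa_2=\kappa_2(\alpha)>0$.

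*Loud powers are bad for $A$.* Consider $A$ alone, with noise $(1+\kappa_2)\delta$ and full message passing. Lemma 2 supplies weights $\mathbf w^A$ for which $P^A$ is an equilibrium. There are no leaks, so (13) shows that $P^A$ is optimal. Its utility therefore bounds the utility of $A$ whenever $B$ is loud.

Now use $P^A$ on $A$ and a small constant power on $B$, chosen so that $B$ causes interference at most $\kappa_2\delta/2$ on $A$. For large $K_0$, all rates are at least one. By (19) and Lemma 4, applied with $Z=\{p>P_{\min}\}$ and small $\zeta$, the utility of $A$ exceeds the preceding bound by $\gtrsim\varepsilon(V)$ per unit weight.

*Other powers are bad for $B$.* Give $B$ unit weights, and first ignore $A$. Its utility $U_B=\sum_B\log c_l$ is concave in the logarithms of the powers. At full power, $4g_0\le I_l\le5g_0$. For large $K_0$, the rates are then within a factor of two of each other, and
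$$\frac{\partial U_B}{\partial\log P_l}=\frac1{c_l}-\sum_j\frac{q_{jl}}{c_j}\ge\frac1{2c_l}\gtrsim1 .$$
Hence $U_B(\mathbf 1)-U_B(\mathbf P)\gtrsim\sum_B\log(1/P_l)$, which is $\gtrsim r^2$ if $\mathbf P$ is not loud.

Restoring $A$ can only lower $U_B(\mathbf P)$, and it lowers $U_B(\mathbf 1)$ by $O(\delta|B|)$. Also $\delta\le\varepsilon(V)=o(r^2/|B|)$. For $\alpha\le4$ this holds because $|B|=r^2$. For $\alpha>4$ it holds because $\varepsilon(V)R^2\lesssim1$. So powers that are not loud cost $B$ at least $\varepsilon(V)$ per unit weight, compared with $(P^A,\mathbf 1)$.

Finally, give $A$ the weights $\mathbf w^A$ and each link of $B$ the weight $t$. Both competing vectors have all rates at least one, while every feasible rate is $O(1)$ by (6). A group whose share of the total weight tends to zero therefore cannot offset the other group's loss. Taking $t$ very small and very large gives the two weight vectors. ■

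### B. Energy Efficiency

In [1], energy efficiency is total throughput divided by total power.

*Proposition 1:* The instance of Theorem 2 has a feasible point with higher utility than the equilibrium, and with energy efficiency larger by a factor $\gtrsim\min\{V^{1/2},V^{\alpha/2-1}\}$.

*Proof:* The grid has $M\asymp(R+r)^2$ links. Both $P$ and $P'$ give total throughput of order $M$. However, $\sum P_l\ge|B|\gtrsim M$, while $\sum P_l'\lesssim R+\delta M\lesssim(1/r+\delta)M$. ■

### C. Uneven Spacing

It is suggested in [1] that evenly spread nodes are unfavorable for partial message passing. For worst-case utility, some control of the spacing is in fact necessary.

*Proposition 2:* If $b$ is unrestricted, then the supremum of the loss at high-SIR equilibria is at least $\log2$, however large $V$ is.

*Proof:* Place $V$ links at unit spacing near the origin, and two outer links at $(\pm t,0)$. Take noise $t^{-2\alpha}$ and $P_{\min}=t^{-\alpha}$. Give the outer links full power and the others power $P_{\min}$. For large $t$, the outer links do not hear each other. In Lemma 2, $\boldsymbol\lambda^0$ is then supported on one outer link $o$, whose rate is $(\alpha+o(1))\log t$.

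Lowering the other outer link to $P_{\min}$ raises this rate to $(2\alpha+o(1))\log t$. All rates are at least one under both vectors. Thus (18) tends to $\log2$ as $t\to\infty$. ■

### D. Nonreciprocal Gains

*Proposition 3:* If cross gains may exceed $d_{jl}^{-\alpha}$ by a constant factor depending only on $\alpha$, without reciprocity, then an evenly spaced network can have a high-SIR equilibrium with loss $\gtrsim V^{-(1/2-1/\alpha)}$.

For $\alpha\ge3$ this is polynomially larger than $\varepsilon(V)$. For $\alpha=4$ it is $V^{-1/4}$.

*Proof:* Let $\ell=\lceil\delta^{-1/\alpha}\rceil=o(r)$. Place a chain of links at $(j,0)$, $1\le j\le\ell$, with powers $P_j=j^{1-\alpha}$. Add the block $[4r,5r)\times[0,r)$ at full power. Let the noise and $P_{\min}$ equal $\delta$. Raise each chain gain $G_{j,j+1}$ to a large constant, and leave all other gains unchanged.

Then $I_j\asymp P_j$. The chain links hear one another, and the block hears only itself. Apply Lemma 2 with $o=1$, so that $\boldsymbol\lambda^0$ is supported on the chain. Put $m_j=\lambda_j^0/I_j$. Multiplying the equation for $\lambda_k^0$ by $k$ and summing gives
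$$\sum_jm_j\sum_{k\le\ell}G_{jk}P_k(k-j)=\sum_jj\lambda_j^0\Big(1-\sum_{k\le\ell}q_{jk}\Big)-1\lesssim\ell\delta\sum_jm_j .$$
We have $\sum_{k\ne j}|k-j|^{1-\alpha}P_k\lesssim P_j$ along the chain. If the raised gain is large enough, the inner sum on the left is therefore at least $P_j$ for $j<\ell$. For $j=\ell$ it is at least $-O(P_\ell)$, and $P_\ell\le\ell\delta$. Hence
$$\sum_j\lambda_j^0\lesssim\sum_jm_jP_j\lesssim\ell\delta\sum_jm_j .$$
Halving the powers in the block reduces each $I_j$ on the chain by $\gtrsim\delta$. By (19), the loss is $\gtrsim1/\ell$. ■

## VIII. Conclusion

For evenly spaced reciprocal planar networks with a large fixed direct gain, (3) is the exact worst-case order of the loss at high-SIR equilibria of JOCP with $V$ messages per transmitter. A number of neighbors independent of network size suffices for any prescribed loss, but that number is polynomially larger than the decay of the gains suggests. At $\alpha=4$, guaranteeing loss $\epsilon$ takes $\Theta(\epsilon^{-3/2}\log^{1/2}(1/\epsilon))$ neighbors.

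Our lower bounds use very unequal weights and a power range that grows with $V$, so they are consistent with favorable simulations such as those in [3]. We leave open the convergence of the simplified dynamics with multihop flows, the exact order without reciprocity, and whether replacing some strong neighbors by distant ones improves the exponent of (2).
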